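# Least Squares After the Scaled Lasso at Most Penalty Levels

Claude

*Autonomous unpublished manuscript*

## Summary

The known oracle bounds for least squares estimation after model selection by the scaled lasso require control of the sparse eigenvalues of the design, although the scaled lasso itself does not. We prove that this requirement can be dropped at most penalty levels. Refitting can substantially lower the mean residual square only where the estimated noise level moves quickly with the penalty, and such levels are rare. Averaged over a window of levels of relative width $\delta$, the least squares estimator satisfies the prediction oracle inequality of the scaled lasso up to a factor of order $1/\delta$. The factor is exactly one when the penalty is sufficiently large. A good level can be identified from the data and yields an asymptotically normal estimator of the noise level. These inequalities are deterministic, and their dependence on $\delta$ is sharp. With $s$ relevant variables, the worst-case error of the best rule for choosing a level in the window has order $\min\{1,s\log p/(n\delta)\}$ for sub-Gaussian errors. For normal errors the same law holds down to $\delta\asymp1/\log p$. At a level fixed in advance, refitting can be inconsistent even when $s=2$.

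## 1. Introduction

This paper is about the second step of a common two-step procedure, in which variables are selected by an $\ell_1$ penalized method and then refitted by least squares. Sun & Zhang (2012) analysed both steps for the scaled lasso, which estimates the regression coefficients and noise level together and is equivalent to the square-root lasso of Belloni et al. (2011). Their bounds for the first step involve the design only through a compatibility factor $\kappa$. Their Theorem 3, for the second step, also requires an integer $m$ for which $m/\kappa_+(m)$ exceeds a multiple of $s/\kappa^2$. Here $s$ is the true model size and $\kappa_+(m)$ is the largest eigenvalue of a Gram matrix of $m$ irrelevant variables. This is a real restriction. If all correlations equal $\rho\in(0,1)$, then $\kappa^2\ge1-\rho$, but $m/\kappa_+(m)\le1/\rho$ for every $m$.

Other analyses of refitting have similar limitations. Belloni & Chernozhukov (2013) and Belloni et al. (2014) used sparse eigenvalues to bound the size of the selected model. The bounds of Lederer (2013) involve the inverse Gram matrix of the selected variables, and those of Liu (2026) for generalized ridge refitting involve related spectral quantities. Chzhen et al. (2019) obtained an oracle inequality under a restricted eigenvalue condition alone, but for refitting under sign constraints. Their bound for unconstrained refitting contains the $\ell_1$ distance between the two estimators. Bellec (2016) aggregated all models on the lasso path without assumptions on the design; that bound pays for the size of the models being compared. For normal errors, Bellec & Zhang (2021) bounded the expected model size under a restricted eigenvalue condition, at the price of a logarithmic factor.

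We ask a different question: for a given data set, at how many penalty levels can refitting go wrong? The question is suggested by the iteration that defines the scaled lasso. The slope of the iteration at its equilibrium equals the fraction of the mean residual square removed by refitting. The slope also determines how the equilibrium responds to a change in the penalty. Since the estimated noise level stays close to the true one, the slope must be small at most levels.

From this observation we derive oracle inequalities for prediction and for the estimation of the noise level, with no condition on sparse eigenvalues and no bound on the selected model size. To our knowledge they are the first to give unconstrained least squares after selection the rates of the lasso under only the design conditions of the lasso. We then construct designs for which all levels in a window are simultaneously as bad as the inequalities allow.

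The following notation is used. The $\ell_q$ norm is $|\cdot|_q$. For $u,v\in\mathbb R^n$ we write $\langle u,v\rangle=u'v/n$ and $\|u\|^2=\langle u,u\rangle$. The design $X$ has columns $x_1,\dots,x_p$, and $P_B$ is the orthogonal projection onto the span of $\{x_j:j\in B\}$. For $\xi>1$, put $c_\xi=(\xi+1)/(\xi-1)$.

## 2. Refitting along the solution path

For $y\in\mathbb R^n$ and $\lambda>0$, let $\hat\beta(\lambda)$ be any minimizer of $\|y-X\beta\|^2/2+\lambda|\beta|_1$. The residual $r(\lambda)=y-X\hat\beta(\lambda)$ is unique, being the projection of $y$ onto $\{u:|X'u|_\infty\le n\lambda\}$. The solutions are characterized by

$$X'r(\lambda)/n\in\lambda\,\partial|\hat\beta(\lambda)|_1. \tag{1}$$

Let $\bar\beta(\lambda)$ be a least squares estimator in the model $\mathrm{supp}\{\hat\beta(\lambda)\}$. Define $\hat\sigma(\lambda)=\|r(\lambda)\|$ and $\bar\sigma(\lambda)=\|y-X\bar\beta(\lambda)\|$.

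We consider the window of levels $\lambda_0e^t$, $0\le t\le\delta$. The scaled lasso $(\hat\beta_t,\hat\sigma_t)$ minimizes

$$L_t(\beta,\sigma;y)=\frac{\|y-X\beta\|^2}{2\sigma}+\frac\sigma2+\lambda_0e^t|\beta|_1. \tag{2}$$

A minimizer with $\hat\sigma_t>0$ is a fixed point of the iteration $\sigma\leftarrow\hat\sigma(\sigma\lambda_0e^t)$. Equivalently, $\hat\beta_t=\hat\beta(\hat\lambda_t)$, where $\hat\lambda_t=\lambda_0e^t\hat\sigma_t$ solves $\lambda/\hat\sigma(\lambda)=\lambda_0e^t$. If there are several solutions we take the largest, and if there is none we put $\hat\sigma_t=0$. The selected model is $\hat S_t=\mathrm{supp}(\hat\beta_t)$, and the estimators after selection are $\bar\beta_t=\bar\beta(\hat\lambda_t)$ and $\bar\sigma_t=\bar\sigma(\hat\lambda_t)$.

**Proposition 1.** *Let $y\ne0$. For all but finitely many $\lambda$ and every choice of lasso solution,*

$$X\bar\beta(\lambda)-X\hat\beta(\lambda)=\lambda\frac{dr}{d\lambda},\qquad \hat\sigma^2(\lambda)-\bar\sigma^2(\lambda)=\Big\|\lambda\frac{dr}{d\lambda}\Big\|^2=\frac\lambda2\frac{d\hat\sigma^2}{d\lambda}. \tag{3}$$

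*If $\hat\sigma_0>0$, then for every measurable $F\ge0$,*

$$\int_0^\delta F(\hat\lambda_t)\,dt=\int_{\hat\lambda_0}^{\hat\lambda_\delta}F(\lambda)\frac{\bar\sigma^2(\lambda)}{\hat\sigma^2(\lambda)}\frac{d\lambda}\lambda. \tag{4}$$

*In particular,*

$$\int_0^\delta\Big(\frac{\hat\sigma_t^2}{\bar\sigma_t^2}-1\Big)dt\le\log\frac{\hat\sigma_\delta}{\hat\sigma_0}. \tag{5}$$

By (3), the slope of the iteration at its equilibrium is $1-\bar\sigma_t^2/\hat\sigma_t^2$. The identities (3) are elementary. That a segment of the lasso path points towards a least squares fit goes back to Efron et al. (2004), and a formula for $\hat\sigma_t/\bar\sigma_t$ appears in Lemma 2 of Tian et al. (2018). Mikkelsen & Hansen (2018) used a derivative in $\lambda$ to compute the degrees of freedom of the refitted lasso. Our use of (3) is to integrate it. The right-hand side of (5) involves only the scaled lasso at two levels, whatever models are selected in between.

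## 3. Theoretical results

### 3.1. Prediction

Write $y=X\beta^*+\varepsilon$ with $\varepsilon\ne0$, and put

$$\sigma^*=\|\varepsilon\|,\qquad\lambda_*=|X'\varepsilon|_\infty/n,\qquad z^*=\lambda_*/\sigma^*,\qquad S=\mathrm{supp}(\beta^*).$$

The compatibility factor (van de Geer & Bühlmann, 2009) is

$$\kappa(\xi,T)=\min\big\{|T|^{1/2}\|Xu\|/|u_T|_1:\ |u_{T^c}|_1\le\xi|u_T|_1,\ u\neq0\big\}.$$

We read $|T|/\kappa^2(\xi,T)$ as zero for $T=\emptyset$. Following Sun & Zhang (2012), define

$$\eta(\lambda,w,T)=\|Xw-X\beta^*\|^2+4\lambda|w_{T^c}|_1+\frac{4\xi^2\lambda^2|T|}{(\xi+1)^2\kappa^2(\xi,T)},$$

$$\eta_*(\lambda)=\inf_{w,T}\eta(\lambda,w,T),\qquad\tau_0=\eta_*^{1/2}(\sigma^*\lambda_0)/\sigma^*.$$

Apart from a factor of two in the special case $(w,T)=(\beta^*,\emptyset)$, $\eta_*$ is their prediction error bound for the scaled lasso.

**Theorem 1.** *Let $\xi>1$, $0<\delta\le1/4$ and $0<\theta<1$. Suppose that $\tau_0\le1/10$ and $z^*\le\theta(1-\tau_0)\lambda_0/c_\xi$. Then $1-\tau_0\le\hat\sigma_0/\sigma^*\le1/(1-\tau_0)$, and*

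$$\frac1\delta\int_0^\delta\|X\bar\beta_t-X\beta^*\|^2dt\le K\eta_*(\hat\lambda_0),\qquad K=\max\Big\{1,\frac{4c_\xi\theta}{(1-\theta)\delta}\Big\}. \tag{6}$$

The left-hand side of (6) is the expected error, given the data, when $t$ is drawn uniformly from $[0,\delta]$. By Markov's inequality, the error exceeds $CK\eta_*(\hat\lambda_0)$ on at most a fraction $1/C$ of the window.

For fixed $\delta$, refitting thus inherits all the rates contained in $\eta_*$. These include the fast rate $\lambda^2|S|/\kappa^2(\xi,S)$ and the slow rate $\lambda|\beta^*|_1$, the latter for an arbitrary design. If $\theta\le\delta/(4c_\xi+\delta)$, then $K=1$ and the bound is $\eta_*$ itself. In particular, the approximation error then has coefficient one, as in the lasso inequality of Koltchinskii et al. (2011). The proof remains valid when $X\beta^*$ is replaced by any mean vector.

### 3.2. Estimation of the noise level

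We use the $\ell_1$ error bound of Sun & Zhang (2012),

$$\mu(\lambda)=(\xi+1)\min_T\inf_{0<\nu<1}\max\Big[\frac{|\beta^*_{T^c}|_1}\nu,\ \frac{\lambda|T|/\{2(1-\nu)\}}{\kappa^2\{(\xi+\nu)/(1-\nu),T\}}\Big],$$

which satisfies $\mu(\lambda)\le(\xi+1)\lambda|S|/\{2\kappa^2(\xi,S)\}$. Put $\tau_*^2=\lambda_0e^\delta\mu(\sigma^*\lambda_0e^\delta)/\sigma^*$ and consider the event

$$\tau_*^2\le1/4,\qquad z^*\le(1-\tau_*^2)\lambda_0/c_\xi. \tag{7}$$

Since $\mu$ is nondecreasing, their Theorem 2(i) applies in this event at every level of the window. It gives

$$1-\tau_*^2\le\frac{\hat\sigma_t}{\sigma^*}\le\frac1{1-\tau_*^2},\qquad\hat\lambda_t|\hat\beta_t-\beta^*|_1\le\frac{(\sigma^*\tau_*)^2}{(1-\tau_*^2)^2}\qquad(0\le t\le\delta). \tag{8}$$

The level need not be drawn at random. By (5), there are points $\hat t\in[0,\delta]$ with

$$\hat\sigma_{\hat t}^2/\bar\sigma_{\hat t}^2-1\le\delta^{-1}\log(\hat\sigma_\delta/\hat\sigma_0). \tag{9}$$

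Both sides of (9) are observable, so such a point can be found by scanning the path.

**Theorem 2.** *Let $0<\delta\le1/4$ and let $\hat t$ satisfy (9). In the event (7),*

$$\max\Big\{\frac1\delta\int_0^\delta\Big|\log\frac{\bar\sigma_t}{\sigma^*}\Big|dt,\ \Big|\log\frac{\bar\sigma_{\hat t}}{\sigma^*}\Big|\Big\}\le\frac{2\tau_*^2}\delta,\qquad\|X\bar\beta_{\hat t}-X\beta^*\|^2\le\frac{10(\sigma^*\tau_*)^2}\delta. \tag{10}$$

*If $\varepsilon\sim N(0,\sigma^2I_n)$, the probability of (7) tends to one and $\tau_*^2/\delta=o_P(n^{-1/2})$, then $n^{1/2}(\bar\sigma_{\hat t}/\sigma-1)\to N(0,1/2)$ in distribution.*

For fixed $\delta$, the conditions for asymptotic normality are those for the scaled lasso itself. At the usual penalty level and with $\kappa(\xi,S)$ bounded away from zero, they amount to $|S|\log p=o(n^{1/2})$.

### 3.3. The width of the window

We now show that the factor $1/\delta$ cannot be avoided. Let $|x_j|_2^2=n$ and $\lambda_0=A\{(2/n)\log p\}^{1/2}$, with $A>1$ fixed. Define

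$$R_0=\frac{s\log p}n,\qquad R_{\rm SG}(\delta)=\min(1,R_0/\delta),\qquad R_{\rm G}(\delta)=\min(1,R_0/\delta,R_0\log p),$$

with $R_0/0=\infty$.

**Theorem 3.** *For $A>1$ and $0<\epsilon<1$ there is $c>0$ with the following property. Let $2\le s\le p^{1/2}$, $\delta\ge0$ and $\max(\delta,R_0,1/\log p)\le c$. Suppose that either*

*(i) the errors are independent and uniform on $\{-\sigma,\sigma\}$, $p\ge n^2$ and $R=R_{\rm SG}(\delta)$; or*

*(ii) the errors are independent $N(0,\sigma^2)$ and $R=R_{\rm G}(\delta)$.*

*Then there are a design $X$ and a set $S$ with $|S|\le s$ and $\kappa(\xi,S)\ge1/3$ for all $\xi$ such that, whenever $\beta_j^*=\beta_{\min}I(j\in S)$ with $\beta_{\min}\ge6\sigma\lambda_0$,*

$$\mathrm{pr}\Big(\inf_{0\le t\le\delta}\|P_{\hat S_t}\varepsilon\|^2\ge c\sigma^2R\Big)\ge1-\epsilon. \tag{11}$$

This is a lower bound for the prediction error, because

$$\|X\bar\beta_t-X\beta^*\|^2=\|P_{\hat S_t}\varepsilon\|^2+\|(I-P_{\hat S_t})X\beta^*\|^2. \tag{12}$$

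If $\beta_{\min}$ is large, (8) implies that $S\subseteq\hat S_t$. Then $(\sigma^*)^2-\bar\sigma_t^2=\|P_{\hat S_t}\varepsilon\|^2$, so (11) also bounds the error in estimating the noise level from below. Neither strong signals nor sure screening prevents the loss. Since the infimum is inside the probability, even an oracle choice of $t$ does not help.

For $\delta=0$, part (i) shows that refitting can be inconsistent with two relevant variables, while the scaled lasso has squared prediction error of order $(\log p)/n$. Hence no deterministic inequality like (6) holds at a prescribed level.

For normal errors, the loss stops growing once $\delta<1/\log p$. To complete the comparison we record the corresponding upper bound. It is an exponential version, for the scaled lasso, of the control of model size in Bellec & Zhang (2021).

**Proposition 2.** *Let $\varepsilon\sim N(0,\sigma^2I_n)$, $p\ge2$, $x>0$ and $0\le t\le\delta$. There is an absolute constant $C$ such that, in the event (7) and outside an event of probability $2e^{-x}$,*

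$$\|X\bar\beta_t-X\beta^*\|^2+|\bar\sigma_t^2-(\sigma^*)^2|\le C\{(\sigma^*\tau_*)^2+\sigma^2x/n\}\log p.$$

**Corollary 1.** *Fix $\xi$ with $c_\xi<A$. Let $p\to\infty$, $R_0\to0$, $2\le s\le p^{1/2}$ and $0\le\delta\le\min(c,1/4)$, with $c$ as in Theorem 3 for $\epsilon=1/2$. Consider all $(X,\beta^*)$ with $|x_j|_2^2=n$, $|S|\le s$ and $\kappa(\xi,S)\ge1/3$.*

*(i) Let $p\ge n^2$, and let the errors be independent with variance $\sigma^2$ and $\mathbb E e^{x\varepsilon_i}\le e^{\sigma^2x^2/2}$ for all $x$. If $t$ is uniform on $[0,\delta]$, both $\|X\bar\beta_t-X\beta^*\|^2$ and $|\bar\sigma_t^2-(\sigma^*)^2|$ are uniformly $O_P\{\sigma^2R_{\rm SG}(\delta)\}$. No rule for choosing $t\in[0,\delta]$ attains a smaller worst-case order for either quantity.*

*(ii) For normal errors, the same holds with $R_{\rm G}(\delta)$ and without the condition $p\ge n^2$. Moreover, there is a rule for which $n^{1/2}(\bar\sigma_t/\sigma-1)\to N(0,1/2)$ along every sequence in the class if and only if $n^{1/2}R_{\rm G}(\delta)\to0$.*

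## 4. Examples

This section describes the designs in Theorem 3. They are obtained by adding noisy copies of the irrelevant variable to the three-variable example of Zhao & Yu (2006).

Let $\Gamma=(g_1,\dots,g_m)$ have unit columns in $\mathbb R^D$. For $0<\rho<1$, put $a=(1-\rho^2)/(1+\rho^2)$ and $b=2\rho/(1+\rho^2)$. A block consists of the following unit vectors in $\mathbb R^3\oplus\mathbb R^D$:

$$e_1,\qquad e_2,\qquad x_0=(2e_1+2e_2+e_3)/3,\qquad ax_0\pm bg_j\quad(j=1,\dots,m). \tag{13}$$

The matrix $X/n^{1/2}$ contains $N=\lfloor s/2\rfloor$ identical blocks on disjoint sets of rows. Any remaining columns equal a coordinate vector supported outside these rows. The set $S$ consists of the columns $e_1$ and $e_2$ of all blocks.

For every real $v$, we have $|u_1e_1+u_2e_2+vx_0|_2^2\ge(u_1^2+u_2^2)/9$. Hence $\|Xu\|\ge|u_S|_2/3$ for all $u\in\mathbb R^p$, and $\kappa(\xi,S)\ge1/3$ whatever the choice of $\Gamma$.

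While $x_0$ is in the model, its copies perform a lasso regression of pure noise on $\Gamma$, with the penalty multiplied by $\rho$. We choose $\Gamma$ and $\rho$ so that this regression uses small coefficients but selects a model containing much of the noise. Let $L=\log p$, let $M$ be a large constant, and put

$$\rho=(1-2\Delta)\chi/(n^{1/2}\lambda_0),$$

with $\Delta$ and $\chi$ as follows.

**Example 1.** For errors in $\{-\sigma,\sigma\}$, let

$$\Delta=M\max(\delta,R_0),\qquad k=\lfloor1/(4\Delta)\rfloor,\qquad l=\lfloor L/2\rfloor,\qquad D=kl,\qquad\chi=l^{1/2}.$$

Split the $D$ coordinates into $k$ groups of size $l$. The columns of $\Gamma$ are the $k2^l$ vectors with entries $\pm l^{-1/2}$ on one group and zero elsewhere.

**Example 2.** For normal errors, let

$$\Delta=M\max(\delta,R_0,1/L),\qquad D=\lfloor L/(50\Delta)\rfloor,\qquad m=\lfloor p^{1/3}\rfloor.$$

The columns of $\Gamma$ are a suitable realization of $m$ independent uniform points on the unit sphere. With $U$ the first coordinate of such a point, define $u_0$ by $\mathrm{pr}(|U|>u_0)=L/m$, and put $\chi=u_0D^{1/2}$.

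In both examples, a typical block contributes a constant multiple of $D\sigma^2$ to the prediction sum of squares after refitting. The order of $D$ is $L/\Delta$.

## 5. Discussion

The proof of Theorem 1 rests on a direct comparison between the lasso and its refitted version. For the ordinary lasso path, this comparison requires no condition on the penalty level at all.

**Theorem 4.** *For all $\lambda>0$, $0<\delta\le1/4$, $\xi>1$ and $T\subseteq\{1,\dots,p\}$,*

$$\frac1\delta\int_0^\delta\|X\bar\beta(\lambda e^u)-X\beta^*\|^2du\le\|X\hat\beta(\lambda)-X\beta^*\|^2+\frac{13\lambda_*^2|T|}{\kappa^2(\xi,T)}+\frac{5c_\xi\lambda_*}\delta|\hat\beta_{T^c}(\lambda)|_1.$$

Since the inequality is deterministic, $\lambda$ and $T$ may depend on the data. Only the last term grows as the window shrinks, and it measures the weight that the lasso puts outside $T$.

We have not optimized the constants. The requirement for $K=1$ in (6) makes the penalty a large multiple of $\lambda_*$. Some such requirement is unavoidable. With $\beta_{\min}=6\sigma\lambda_0$ and $\delta\ge\max(R_0,1/\log p)$, the error in Theorem 3 exceeds that of the zero estimator by a factor of order $1/\delta$ for fixed $A$. We do not determine the best dependence of $K$ on $\theta$.

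Our results concern prediction and the noise level. Converting them into bounds for $|\bar\beta_t-\beta^*|_2$ still requires a lower bound on the eigenvalues of the selected Gram matrix. We also do not treat the scaled concave penalties of Sun & Zhang (2012), for which (3) does not hold in general.

## Appendix

The proofs are given in the order Proposition 1, Theorem 4, Theorem 1, Theorem 2, Proposition 2, Theorem 3 and Corollary 1.

### Proof of Proposition 1

Fix $z\in\{-1,0,1\}^p$ with support $B$. Let $I_z$ be the set of $\lambda>0$ at which some lasso solution has sign vector $z$. For fixed signs, (1) is a system of linear equalities and inequalities in $(\beta,\lambda)$, so $I_z$ is an interval. For $\lambda\in I_z$,

$$r(\lambda)=(I-P_B)y+\lambda v_z, \tag{A1}$$

where $v_z$ is the unique vector in the span of $X_B$ with $X_B'v_z=nz_B$.

Remove the finitely many endpoints of these intervals. At any other $\lambda$, a solution with sign vector $z$ satisfies

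$$X\bar\beta-X\hat\beta=P_Br=\lambda v_z=\lambda\,dr/d\lambda.$$

The two terms in (A1) are orthogonal, and the first has norm $\bar\sigma(\lambda)$. This proves (3).

The residual is continuous in $\lambda$ and nonzero. By (3), the continuous function $\log\{\lambda/\hat\sigma(\lambda)\}$ has derivative $\bar\sigma^2/\hat\sigma^2$ with respect to $\log\lambda$. On each piece it is constant if $\bar\sigma=0$ and strictly increasing otherwise. The substitution $t=\log[\lambda/\{\lambda_0\hat\sigma(\lambda)\}]$ gives (4).

Finally, take $F=(\hat\sigma^2/\bar\sigma^2)I(\bar\sigma>0)$. The right-hand side of (4) is then at most $\log(\hat\lambda_\delta/\hat\lambda_0)=\delta+\log(\hat\sigma_\delta/\hat\sigma_0)$. Since $\bar\sigma_t>0$ for all but finitely many $t$, (5) follows. ∎

### Proof of Theorem 4

We work on an interval $0\le u\le d$ of general length, for later use. Put

$$r_u=r(\lambda e^u),\qquad\dot r_u=dr_u/du,\qquad v_u=\hat\beta(\lambda e^u)-\hat\beta(\lambda).$$

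Let $E(u)$ and $\bar E(u)$ be the squared prediction errors of $\hat\beta(\lambda e^u)$ and $\bar\beta(\lambda e^u)$. Define

$$J=\int_0^d\|\dot r_u\|^2du,\qquad V=\sup_{u\le d}|v_u|_1,\qquad h_T=|\hat\beta_{T^c}(\lambda)|_1,\qquad\omega=\frac{\lambda_*|T|^{1/2}}{\kappa(\xi,T)}.$$

We have $E(u)=\|\varepsilon-r_u\|^2$ and $Xv_u=r_0-r_u$. By (3), $\langle r_u,\dot r_u\rangle=\|\dot r_u\|^2$. Hence

$$E(u)-E(0)=\|r_u\|^2-\|r_0\|^2+2\langle\varepsilon,Xv_u\rangle\le2J+2\lambda_*V. \tag{A2}$$

Also by (3),

$$\bar E(u)=\|\varepsilon-r_u+\dot r_u\|^2=E(u)+2\langle\varepsilon,\dot r_u\rangle-\|\dot r_u\|^2.$$

The term involving the noise is an exact derivative, so

$$\int_0^d\{\bar E(u)-E(u)\}du=-2\langle\varepsilon,Xv_d\rangle-J\le2\lambda_*V-J. \tag{A3}$$

It remains to bound $V$. Write $v=v_u$. The $\ell_1$ norm of the lasso is nonincreasing in the penalty, which gives $|v_{T^c}|_1\le|v_T|_1+2h_T$. If $|v_{T^c}|_1>\xi|v_T|_1$, then $|v_T|_1\le2h_T/(\xi-1)$. Otherwise $|v_T|_1\le|T|^{1/2}\|Xv\|/\kappa(\xi,T)$. The Cauchy–Schwarz inequality gives $\|Xv\|^2\le dJ$. Since $|v|_1\le2|v_T|_1+2h_T$, in both cases

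$$\lambda_*V\le2\omega(dJ)^{1/2}+2c_\xi\lambda_*h_T. \tag{A4}$$

For $d=\delta\le1/4$, (A2)–(A4) yield

$$\int_0^\delta\{\bar E(u)-E(0)\}du\le\tfrac52\lambda_*V-\tfrac12J\le5\omega(\delta J)^{1/2}-\tfrac12J+5c_\xi\lambda_*h_T\le\tfrac{25}2\delta\omega^2+5c_\xi\lambda_*h_T.$$

Dividing by $\delta$ completes the proof. ∎

### Proof of Theorem 1

We first retain two nonnegative terms in the usual oracle inequality for the lasso; compare Corollary 1.3.1 of van de Geer (2014). Suppose that $\lambda^\circ=\lambda/c_\xi\ge\lambda_*$. Write $\hat\beta=\hat\beta(\lambda)$, $\kappa=\kappa(\xi,T)$ and $E=\|X\hat\beta-X\beta^*\|^2$. We claim that

$$E+2(\lambda^\circ-\lambda_*)\{|\hat\beta_{T^c}|_1+\lambda|T|/\kappa^2\}\le\eta(\lambda,w,T). \tag{A5}$$

With $v=\hat\beta-w$, (1) gives

$$\begin{aligned}E+\|Xv\|^2-\|Xw-X\beta^*\|^2&\le2\lambda(|w|_1-|\hat\beta|_1)+2\lambda_*|v|_1\\&\le2(\lambda+\lambda_*)(|v_T|_1+|w_{T^c}|_1)-2(\lambda-\lambda_*)|\hat\beta_{T^c}|_1\\&\le4\lambda|w_{T^c}|_1-2(\lambda^\circ-\lambda_*)|\hat\beta_{T^c}|_1+Q,\end{aligned}$$

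where $Q=2(\lambda+\lambda_*)|v_T|_1-2(\lambda-\lambda^\circ)|v_{T^c}|_1$. The last step uses $|\hat\beta_{T^c}|_1\ge|v_{T^c}|_1-|w_{T^c}|_1$.

Since $\lambda+\lambda^\circ=\xi(\lambda-\lambda^\circ)$, we have $Q\le0$ unless $|v_{T^c}|_1\le\xi|v_T|_1$. In that case $Q-\|Xv\|^2\le(\lambda+\lambda_*)^2|T|/\kappa^2$. Finally,

$$(\lambda+\lambda_*)^2\le(\lambda+\lambda^\circ)^2-2\lambda(\lambda^\circ-\lambda_*),\qquad\lambda+\lambda^\circ=2\xi\lambda/(\xi+1).$$

This proves (A5).

It follows that, for $\lambda\ge c_\xi\lambda_*$,

$$|\hat\sigma(\lambda)-\sigma^*|\le E^{1/2}\le\eta_*^{1/2}(\lambda)\le\tau_0\max(\sigma^*,\lambda/\lambda_0). \tag{A6}$$

At $\lambda=(1-\tau_0)\sigma^*\lambda_0$ this gives $\lambda/\hat\sigma(\lambda)\le\lambda_0$. Hence

$$\hat\lambda_0\ge(1-\tau_0)\sigma^*\lambda_0\ge c_\xi\lambda_*/\theta.$$

Applying (A6) at $\hat\lambda_0$ gives $\hat\sigma_0\le\sigma^*/(1-\tau_0)$ and $\eta_*(\hat\lambda_0)\le\hat\sigma_0^2/81$. For $\hat\lambda_0\le\lambda\le\hat\lambda_\delta$, both $\sigma^*$ and $\lambda/\lambda_0$ are at most $e^{1/4}\hat\sigma(\lambda)$. Thus (A6) also gives $E\le\hat\sigma^2(\lambda)/50$ throughout this interval.

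Take any $(w,T)$ with $\eta=\eta(\hat\lambda_0,w,T)\le\hat\sigma_0^2/80$. Use the notation of the preceding proof with $\lambda=\hat\lambda_0$ and $d=\log(\hat\lambda_\delta/\hat\lambda_0)$. Since $4\omega^2\le\eta$, we have $5\omega\le0.28\,\hat\sigma_0$.

Put $q(u)=\|\dot r_u\|^2/\|r_u\|^2$. By (4), $dt=\{1-q(u)\}du$. In particular,

$$d=\delta+\int_0^dq\,du\le\delta+J/\hat\sigma_0^2.$$

Moreover, $-q(\bar E-E)\le qE\le\|\dot r_u\|^2/50$. Therefore, by (A2)–(A4),

$$\begin{aligned}\int_0^\delta\{\|X\bar\beta_t-X\beta^*\|^2-E(0)\}dt&=\int_0^d\{E-E(0)\}(1-q)\,du+\int_0^d(\bar E-E)(1-q)\,du\\&\le\delta(2J+2\lambda_*V)+2\lambda_*V-J+J/50\\&\le5\omega\{(\delta J)^{1/2}+J/\hat\sigma_0\}-0.48J+5c_\xi\lambda_*h_T\\&\le5\omega(\delta J)^{1/2}-J/5+5c_\xi\lambda_*h_T\\&\le32\delta\omega^2+5c_\xi\lambda_*h_T.\end{aligned}$$

Since $32\le8/\delta$ and $\lambda_*\le\hat\lambda_0$, the left-hand side of (6) is at most

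$$E(0)+\frac{8c_\xi\lambda_*}\delta\Big(h_T+\frac{\hat\lambda_0|T|}{\kappa^2}\Big)\le E(0)+\frac{4c_\xi\theta}{(1-\theta)\delta}\{\eta-E(0)\}\le K\eta.$$

Here we used (A5) and $\lambda^\circ-\lambda_*\ge\lambda_*(1-\theta)/\theta$. Letting $\eta$ decrease to $\eta_*(\hat\lambda_0)$ gives (6). ∎

### Proof of Theorem 2

By (8), $|\log(\hat\sigma_t/\sigma^*)|\le4\tau_*^2/3$, so that $\log(\hat\sigma_\delta/\hat\sigma_0)\le8\tau_*^2/3$. Also,

$$0\le\log(\hat\sigma_t/\bar\sigma_t)\le(\hat\sigma_t^2/\bar\sigma_t^2-1)/2.$$

By (5) and (9), both quantities in the first part of (10) are at most $(4/3)(1+1/\delta)\tau_*^2\le2\tau_*^2/\delta$.

Let $h=\hat\beta_t-\beta^*$. Since $\lambda_*\le\hat\lambda_t$, (1) and (8) give

$$\|Xh\|^2=\langle Xh,\varepsilon-r(\hat\lambda_t)\rangle\le2\hat\lambda_t|h|_1\le\tfrac{32}9(\sigma^*\tau_*)^2. \tag{A7}$$

At $t=\hat t$, (8) and (9) give

$$\|X\bar\beta_t-X\hat\beta_t\|^2=\hat\sigma_t^2-\bar\sigma_t^2\le\tfrac{128}{27}(\sigma^*\tau_*)^2/\delta.$$

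The triangle inequality and $\delta\le1/4$ yield the second part of (10). The last assertion follows because $n^{1/2}(\sigma^*/\sigma-1)\to N(0,1/2)$. ∎

### Proof of Proposition 2

We use a dilation argument similar to those behind Steiner formulas for cones (McCoy & Tropp, 2014). Fix $t$, drop it from the notation, and write $\lambda_0$ for $\lambda_0e^t$. On $\Omega=\{y:\hat\sigma>0\}$, define

$$\Phi(y)=y+X\hat\beta=r+2X\hat\beta.$$

By (1), $(2\hat\beta,\hat\sigma)$ minimizes (2) for the data $\Phi(y)$. Suppose that another minimizer $(\beta',\sigma')$ has $\sigma'>\hat\sigma$. Since (2) is jointly convex in $(\beta,\sigma,y)$,

$$L\{\beta'/2,(\sigma'+\hat\sigma)/2;y\}\le[L\{\beta',\sigma';\Phi(y)\}+L(0,\hat\sigma;r)]/2=\hat\sigma+\lambda_0|\hat\beta|_1=L(\hat\beta,\hat\sigma;y).$$

This contradicts the maximality of $\hat\sigma$. Hence the fit for the data $\Phi(y)$ is $2X\hat\beta$, and $\Phi$ is injective.

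Let $k(y)$ be the largest rank of $X_B$ over the supports $B$ of solutions. Partition $\Omega$ into measurable sets according to a sign vector $z$ attaining this rank. The rank is less than $n$. Otherwise $r=\hat\lambda v_z$, and a small change in the nonzero coefficients would give a solution at a larger $\lambda$ with the same ratio $\lambda/\hat\sigma(\lambda)$.

Thus $(I-P_B)y\ne0$ almost everywhere, and (A1) gives

$$\Phi(y)=y+P_By-\frac{\|(I-P_B)y\|}{(\lambda_0^{-2}-\|v_z\|^2)^{1/2}}\,v_z.$$

The derivative of this map is block triangular with determinant $2^{k(y)}$. With $h=\hat\beta-\beta^*$, we have $\Phi(y)-2X\beta^*=\varepsilon+Xh$. Integrating the $N(2X\beta^*,\sigma^2I_n)$ density over $\Phi(\Omega)$ therefore gives

$$\mathbb E\big[I_\Omega\,2^{k(y)}\exp\{-n(\langle\varepsilon,Xh\rangle+\|Xh\|^2/2)/\sigma^2\}\big]\le1.$$

In the event (7), $\langle\varepsilon,Xh\rangle+\|Xh\|^2/2\le2\hat\lambda|h|_1\le4(\sigma^*\tau_*)^2$. By Markov's inequality, outside an event of probability $e^{-x}$,

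$$k(y)\log2\le4n(\sigma^*\tau_*/\sigma)^2+x.$$

Next, $\mathbb E\exp\{|P_B\varepsilon|_2^2/(4\sigma^2)\}\le2^{|B|/2}$. A union bound shows that, outside another event of probability $e^{-x}$,

$$|P_B\varepsilon|_2^2\le4\sigma^2\{|B|\log(3p)+x\}\quad\text{for all }B.$$

Apply this to a basis of the selected model. The result follows from (8), (12), (A7) and the inequalities $\|(I-P_{\hat S})X\beta^*\|\le\|Xh\|$ and $\hat\sigma^2-\bar\sigma^2\le2\|P_{\hat S}\varepsilon\|^2+2\|Xh\|^2$. ∎

### Two lemmas for Theorem 3

For $\zeta\in\mathbb R^D$ and $\phi>0$, let $\alpha(\phi)$ minimize $|\zeta-\Gamma\alpha|_2^2/2+\phi|\alpha|_1$.

**Lemma 1.** *Regress $\gamma(e_1+e_2)+(\varepsilon_1,\varepsilon_2,\varepsilon_3,\zeta)$ on the columns (13), minimizing half the residual sum of squares plus $\Lambda$ times the $\ell_1$ norm. Let $\alpha=\alpha(\rho\Lambda)$. If $\max_{i\le3}|\varepsilon_i|\le\Lambda/2$, $\gamma\ge5\Lambda$ and $|\alpha|_1\le\rho\Lambda$, then the span of the columns selected by any solution contains $\Gamma\alpha$.*

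*Proof.* Assign the coefficients as follows:

- $|\alpha_j|/b$ to the column $ax_0+\mathrm{sgn}(\alpha_j)bg_j$, for $\alpha_j\neq0$;
- $3(\Lambda+\varepsilon_3)-a|\alpha|_1/b$ to $x_0$;
- $\gamma+\varepsilon_i-3\Lambda-2\varepsilon_3$ to $e_i$, for $i=1,2$.

The other coefficients are zero. Since $a/b\le1/(2\rho)$, the assigned coefficients are positive.

The residual is $(\Lambda,\Lambda,-\Lambda,\zeta-\Gamma\alpha)$. Its inner products with $e_1$, $e_2$ and $x_0$ equal $\Lambda$. Since $a+b\rho=1$, its inner products with the copies lie in $(-\Lambda,\Lambda]$ and equal $\Lambda$ for the selected copies. Thus this vector of coefficients is a solution.

Every solution has the same fit and the same $\ell_1$ norm. It also has nonnegative coefficients, since no inner product equals $-\Lambda$. Let $\gamma_0$ be its coefficient on $x_0$, and $\gamma_+$ the total coefficient of the copies. The fit determines $\gamma_0+a\gamma_+$ and the coefficients of $e_1,e_2$. The norm then determines $\gamma_0+\gamma_+$, and hence $\gamma_0$. So $e_1,e_2,x_0$ are always selected. The selected span contains $\mathbb R^3$ and the fit, and therefore contains $\Gamma\alpha$. ∎

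**Lemma 2.** *Let $\epsilon'>0$. Suppose that $M$ is sufficiently large and that $\Delta$ and $1/L$ are sufficiently small given $M$. Let $\zeta$ have independent entries, uniform on $\{-1,1\}$ in Example 1 and standard normal in Example 2. Then $\chi^2\le2L/3$, and $\Gamma$ can be chosen so that, with probability at least $1-\epsilon'$, for every $\phi$ with $|\phi/\{(1-2\Delta)\chi\}-1|\le\Delta/4$ there is a solution $\alpha=\alpha(\phi)$ with*

$$|\alpha|_1\le\phi,\qquad\Gamma\alpha\neq0,\qquad\zeta'\Gamma\alpha/|\Gamma\alpha|_2\ge D^{1/2}/8. \tag{A8}$$

*Proof.* In Example 1, $1-3\Delta\le\phi/\chi\le1-\Delta$. Put weight $\chi-\phi$ on each of the $k$ columns whose signs agree with $\zeta$ on their group. The residual is $(\phi/\chi)\zeta$, so this is a solution. Its $\ell_1$ norm is at most $3k\Delta\chi\le3\chi/4\le\phi$, and $\Gamma\alpha$ is a positive multiple of $\zeta$. This proves (A8).

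For Example 2, let $g_j=Z_j/|Z_j|_2$, where $Z=(Z_1,\dots,Z_m)$ is a standard normal matrix independent of $\zeta$. It suffices to prove the probability bound jointly in $(\Gamma,\zeta)$. Note that $D/L$ is large and that $\Delta^2D\ge M/100$.

*Step 1: the size of $\chi$.* The bound $\mathrm{pr}(|U|>u)\le2e^{-Du^2/2}$ gives $\chi^2\le2L/3$, and so $u_0^2\le1/2$. Writing $U$ as a coordinate of a normalized Gaussian vector gives

$$L/m=\mathrm{pr}(|U|>u_0)\ge\tfrac12\mathrm{pr}\{|N(0,1)|>2\chi\}.$$

Hence $\chi^2\ge L/7$ for large $L$.

*Step 2: a likely event.* The variables $U_j=g_j'\zeta/|\zeta|_2$ are independent copies of $U$ and are independent of $\zeta$. Put

$$\phi_1=u_0|\zeta|_2,\qquad H=\{j:|U_j|>u_0\},\qquad W^2=\sum_j(|g_j'\zeta|-\phi_1)_+^2,\qquad\bar g=\frac1{|H|}\sum_{j\in H}\mathrm{sgn}(U_j)g_j.$$

Let $\bar g_\perp$ be the component of $\bar g$ orthogonal to $\zeta$. The following statements hold together with probability at least $1-\epsilon'$.

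(a) $\big||\zeta|_2/D^{1/2}-1\big|\le\Delta/4$. By Chebyshev's inequality, this fails with probability at most $32/(\Delta^2D)$.

(b) $W\le M^{1/4}$. The density of $|U|$ is proportional to $(1-u^2)^{(D-3)/2}$, whose logarithmic derivative is at most $-(D-3)u_0$ for $u\ge u_0$. The excess of $|U|$ over $u_0$, given that it is positive, is therefore stochastically smaller than an exponential variable with rate $(D-3)u_0$. This gives $\mathbb EW^2\le2DL/\{(D-3)u_0\}^2\le15$.

(c) $|H|\ge L/2$ and $|\bar g_\perp|_2\le u_0$. The size $|H|$ is binomial with mean $L$. Given $\zeta$ and the $U_j$, the orthogonal components of the $g_j$ are independent and centred, so $|\bar g_\perp|_2^2$ has conditional mean at most $1/|H|$. Finally, $2/(Lu_0^2)\le14D/L^2\le1/M$.

(d) For all $v\in\mathbb R^m$,

$$|\Gamma v|_2\ge|v|_2/8-18\{(\log m)/D\}^{1/2}|v|_1.$$

Indeed, Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-c_1e^{-c_2D}$ for absolute constants $c_1,c_2>0$,

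$$|Zv|_2/D^{1/2}\ge|v|_2/4-9\{(\log m)/D\}^{1/2}|v|_1\quad\text{for all }v.$$

In addition, all $|Z_j|_2/D^{1/2}$ lie in $[1/2,2]$ with probability at least $1-2me^{-D/8}$.

*Step 3: the fit at $\phi_1$.* We work in the event of Step 2. Let $d(\phi)=|\Gamma\alpha(\phi)|_2$. This is the distance from $\zeta$ to $\{u:|\Gamma'u|_\infty\le\phi\}$. The optimality conditions give

$$\zeta'\Gamma\alpha(\phi)=d^2(\phi)+\phi|\alpha(\phi)|_1. \tag{A9}$$

Write $d_1=d(\phi_1)$. By (A9), $|\alpha(\phi_1)|_1\le d_1/u_0$ and $d_1^2\le W|\alpha(\phi_1)|_2$. Since $(\log m)^{1/2}\le2\chi$, (d) gives $|\alpha(\phi_1)|_2\le300d_1$. Hence, for large $M$,

$$d_1\le300M^{1/4}\le\Delta|\zeta|_2/6.$$

*Step 4: the fit at $\phi$.* By (a), $1-3\Delta\le\phi/\phi_1\le1-\Delta$. Write $\alpha=\alpha(\phi)$ and $d=d(\phi)$, and let $r_1$ be the residual at $\phi_1$.

The vector $(\phi/\phi_1)r_1$ is feasible at $\phi$, so $d\le3\Delta|\zeta|_2+d_1\le4\Delta|\zeta|_2$. By (A9),

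$$\phi|\alpha|_1\le|\zeta|_2d\le5\Delta D\le L/10\le\phi^2.$$

This is the first part of (A8).

By (b), $W\le\phi_1$ for large $L$, so every $|U_j|$ is at most $2u_0$. With (c) this gives $|\bar g|_2\le3u_0$. The inner product of $\bar g$ with $\zeta$ is at least $\phi_1$, and that with the residual at $\phi$ is at most $\phi$. Consequently,

$$d\ge(\phi_1-\phi)/(3u_0)\ge\Delta|\zeta|_2/3\ge2d_1.$$

Writing $\zeta=r_1+(\zeta-r_1)$ in (A9) gives $d^2+\phi|\alpha|_1\le\phi_1|\alpha|_1+d_1d$. It follows that

$$\frac{\zeta'\Gamma\alpha}d\ge\frac{\phi|\alpha|_1}d\ge\frac{\phi(d-d_1)}{\phi_1-\phi}\ge\frac\phi{6u_0}\ge\frac{D^{1/2}}8.$$

This completes the proof of (A8). ∎

### Proof of Theorem 3

By scale equivariance, let $\sigma=1$. Use Example 1 for (i) and Example 2 for (ii). We choose $M$ large given $(A,\epsilon)$, and then $c$ small given $M$. In both cases $R_0/\Delta=R/M$, and $D$ lies between two absolute multiples of $L/\Delta$.

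The blocks fit into the design. They occupy $N(3+D)<n$ rows. The number of their columns is at most $5np^{0.35}\le p$ in Example 1, and at most $p^{1/2}(3+2p^{1/3})\le p$ in Example 2. By Lemma 2, $\rho<1$. The compatibility bound was verified in Section 4.

Fix $\xi$ and $A'$ with $1<A'<A/c_\xi$. For both error distributions,

$$\mathrm{pr}\{\lambda_*>A'(2L/n)^{1/2}\}\le2p^{1-A'^2}. \tag{A10}$$

Also, $\tau_*^2\le C_AR_0$ for a constant $C_A$ depending only on $A$. In case (i), $\sigma^*=1$. In case (ii), $\sigma^*-1=O_P(n^{-1/2})$ and $\Delta\ge M\max(L/n,1/L)\ge Mn^{-1/2}$. Hence, with probability at least $1-\epsilon/2$, (7) holds and (8) gives

$$|\hat\lambda_t/\lambda_0-1|=|e^t\hat\sigma_t-1|\le\Delta/4\qquad(0\le t\le\delta). \tag{A11}$$

Call a block good if its errors satisfy the conclusion of Lemma 2 and $\max_{i\le3}|\varepsilon_i|\le n^{1/2}\lambda_0/3$. Each block fails to be good with probability at most $\epsilon/4$. By Markov's inequality, at least half the blocks are good with probability at least $1-\epsilon/2$.

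At the penalty $\hat\lambda_t$, the lasso separates over the blocks. After rescaling the columns to unit length, each block has the form in Lemma 1, with $\Lambda=n^{1/2}\hat\lambda_t$ and $\gamma=n^{1/2}\beta_{\min}\ge5\Lambda$. By (A11), $\phi=\rho\Lambda$ is in the range covered by Lemma 2. Thus each good block contributes at least $D/64$ to $|P_{\hat S_t}\varepsilon|_2^2$, simultaneously for all $t$. Since $N\ge s/3$,

$$\inf_{0\le t\le\delta}\|P_{\hat S_t}\varepsilon\|^2\ge\frac{ND}{128n}\ge\frac{c_3R_0}\Delta=\frac{c_3R}M$$

for an absolute constant $c_3>0$. This proves (11). ∎

### Proof of Corollary 1

Uniformly over the class, $\tau_0^2+\tau_*^2=O(R_0)$ and $\sigma^*/\sigma\to1$ in probability. The bound (A10) holds for the stated errors, with $\lambda_*/\sigma$ in place of $\lambda_*$. Hence (7), and the conditions of Theorem 1 for any fixed $\theta\in(c_\xi/A,1)$, hold with probability tending to one.

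For $\delta>0$, Theorems 1 and 2 and Markov's inequality give the order $R_0/\delta$. The order one follows from (8), (12), (A7) and $\bar\sigma_t\le\hat\sigma_t$. For normal errors, Proposition 2 applied conditionally on $t$ gives the order $R_0\log p$.

The lower bounds follow from Theorem 3. We take $\beta_{\min}$ so large that, by (8), $S\subseteq\hat S_t$ for all $t$ with probability tending to one.

If $n^{1/2}R_{\rm G}(\delta)\to0$, the upper bound gives asymptotic normality. Otherwise, along a subsequence of the designs in Theorem 3 and for any rule, $n^{1/2}(\sigma^*-\bar\sigma_t)/\sigma$ is nonnegative with probability tending to one. It also exceeds a positive constant with probability at least $1/2-o(1)$. Taking expectations of a bounded, continuous, strictly increasing function shows that $n^{1/2}(\bar\sigma_t/\sigma-1)$ cannot have the same normal limit as $n^{1/2}(\sigma^*/\sigma-1)$. ∎
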